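# A Converse to the Proximal Point View of Bregman Proximal Gradient Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou, Liang and Shen showed that the Bregman proximal gradient algorithm is a Bregman proximal point algorithm for the same objective with another kernel. We ask which other first-order methods have this property. We consider methods whose iteration combines finitely many gradient, mirror and proximal evaluations with fixed scalar coefficients. The kernel may be any strictly convex $C^1$ function, chosen separately for each problem. We prove that for composite problems the proximal gradient algorithm is the only such method, and that with two or more regularizers there is none. If the objective may also be changed, a method without memory must be a multiple of the identity plus a composition of two layers of parallel oracle calls. Finally, we allow any memory and any number of gradient calls. If such a method is a Bregman proximal point algorithm on all $L$-smooth convex functions, its convergence factor on a quadratic of curvature $\lambda$ is at least $(1-\lambda/L)^2$. This bound is sharp.

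## 1 Introduction

Many optimization methods are proximal point iterations in disguise, and recognizing this often replaces a long analysis by a short one. This paper determines how far the viewpoint reaches when the disguise is a change of Bregman distance.

The basic problem is
$$\textbf{(P1)}\qquad \min_{x}\ r(x).$$
A strictly convex $C^1$ function $\ell$, called a kernel, defines the Bregman distance $D_\ell(w,x)=\ell(w)-\ell(x)-\langle\nabla\ell(x),w-x\rangle$. With the step size absorbed in $\ell$, the Bregman proximal point algorithm reads
$$(\text{PPA-}\mathcal B)\qquad x_{k+1}\in\operatorname*{argmin}_w\,\{r(w)+D_\ell(w,x_k)\}.$$
For convex $r$ it satisfies $r(x_k)-r(w)\le D_\ell(w,x_0)/k$ (Chen and Teboulle, 1993). Its subproblem, however, is usually as hard as **(P1)**.

Explicit methods are available for the composite problem
$$\textbf{(P2)}\qquad \min_x\ \{F(x):=f(x)+g_1(x)+\dots+g_m(x)\},$$
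where $f$ is accessed through its gradient and each regularizer through its proximal map. For a single regularizer $g$ and a kernel $h$, the Bregman proximal gradient algorithm is
$$(\text{PGA-}\mathcal B)\qquad x_{k+1}=\operatorname*{argmin}_w\,\{g(w)+\langle\nabla f(x_k),w\rangle+\tfrac1\gamma D_h(w,x_k)\}.$$
Zhou et al. (2015, Theorem 1) observed that this is PPA-$\mathcal B$ for $F$ with the kernel $\ell=h/\gamma-f$. They obtained in this way a tighter bound than that of Bauschke et al. (2017). Ahookhosh et al. (2021) use the same identity for nonconvex problems.

A kernel is an entire function and may depend on the problem. One might therefore expect other kernels to turn other, perhaps faster, explicit methods into PPA-$\mathcal B$. This leads to a question that, to our knowledge, has not been asked: *which first-order methods are PPA-$\mathcal B$ for some kernel?*

The closest results fix the kernel in advance. Gribonval and Nikolova (2020) characterize the proximal maps of possibly nonconvex functions for a given kernel. In the Euclidean case, a smooth map is proximal exactly when its Jacobian is symmetric and positive semidefinite. Charles and Rush (2022) show that iterated gradient maps are generally not gradient fields. Such tests cannot settle our question, since the Euclidean proximal gradient step itself fails them.

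Other related results concern different properties. Ryu (2020) proves that Douglas–Rachford splitting is the only unconditionally convergent resolvent splitting of two operators that uses each resolvent once and has no lifting. We follow his way of formalizing a method, with no limit on the number of calls. Baillon et al. (2012) show that cycles of projections have no variational characterization once there are three sets. The known proximal point interpretations of splitting methods (Eckstein and Bertsekas, 1992; Jiang and Vandenberghe, 2023) involve monotone operators that need not be subdifferentials.

This paper has three results.

- A first-order scheme without memory that is PPA-$\mathcal B$ for *some* objective has a two-layer form (Theorem 1).
- If $m\ge1$ and the objective is $F$ itself, then $m=1$ and the scheme is PGA-$\mathcal B$ with $0<\gamma<1/L$ (Theorem 2). This is a converse to the theorem of Zhou et al.
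- With any memory and any number of gradient calls, one iteration of a scheme that is PPA-$\mathcal B$ achieves no more than two gradient steps (Theorem 3).

Section 2 derives an algebraic identity that all such schemes satisfy and proves the first two theorems. Section 3 treats memory. Section 4 applies the results to standard methods, and Section 5 concludes.

## 2 Characterizing PGA-$\mathcal B$ through PPA-$\mathcal B$

### 2.1 Preliminaries on First-Order Schemes

**Definition 1 (PPA-$\mathcal B$ step).** A map $T:\mathbb R^N\to\mathbb R^N$ is a *PPA-$\mathcal B$ step* for a proper function $r:\mathbb R^N\to(-\infty,+\infty]$ if there is a strictly convex $C^1$ function $\ell:\mathbb R^N\to\mathbb R$ such that
$$T(x)\in\operatorname*{argmin}_w\,\{r(w)+D_\ell(w,x)\}\qquad\text{for all }x.$$

The function $r$ need not be convex. From now on, fix $0\le\mu<L$ and an integer $m\ge0$.

**Assumption 1.** An *instance* consists of a dimension $n\ge1$ and functions $h,f,g_1,\dots,g_m:\mathbb R^n\to\mathbb R$ such that:

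1. $h$ is $C^\infty$ and strongly convex;
2. $f$ is $C^\infty$ and $\mu\nabla^2h\preceq\nabla^2f\preceq L\nabla^2h$;
3. the regularizers $g_1,\dots,g_m$ are convex.

The *Bregman class* consists of all instances, and the *Euclidean class* of those with $h=\frac12\|\cdot\|^2$. One of the two classes is fixed throughout Section 2, and the results hold for either choice.

The *oracles* are $\nabla f$, $\nabla h$, $\nabla h^*$ and, for each regularizer $g$ and each $\tau>0$,
$$P_{\tau g}(v)=\operatorname*{argmin}_w\,\{h(w)+\tau g(w)-\langle v,w\rangle\}=\nabla(h+\tau g)^*(v).$$
Each oracle is the gradient of a convex function. The PGA-$\mathcal B$ step is $x\mapsto P_{\gamma g}(\nabla h(x)-\gamma\nabla f(x))$.

**Definition 2 (Scheme).** A *scheme* with $d$ stored vectors and $s$ calls is a list of oracles $\mathcal O_1,\dots,\mathcal O_s$ together with real matrices $U,B,C,A$ of sizes $d\times d$, $d\times s$, $s\times d$, $s\times s$, where $A=(a_{ij})$ is strictly lower triangular. These data do not depend on the instance. The scheme maps a state $X\in(\mathbb R^n)^d$ to $T(X)$ by
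$$v=CX+Au,\qquad u_i=\mathcal O_i(v_i)\quad(1\le i\le s),\qquad T(X)=UX+Bu,$$
where the matrices act blockwise. The scheme is *proximal* if, for every instance, $T$ is a PPA-$\mathcal B$ step for some $r$.

This is the state-space model of Lessard et al. (2016), with several calls per iteration. Both $r$ and $\ell$ may depend on the instance in any way.

We call $v_i$ a *query* and $u_i$ an *output*. An *expression* is a linear combination, with fixed coefficients, of the outputs and the blocks of $X$. A relation holds *identically* if it holds at all states of all instances. An instance is *regular* if the inequalities in Assumption 1.2 are strict everywhere and the regularizers are $C^\infty$ and strongly convex. All oracles of a regular instance are $C^\infty$.

**Lemma 1.** *Given finitely many expressions, none identically zero, there are a regular instance and a state at which all of them are nonzero. The dimension can be taken arbitrarily large.*

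*Proof.* In any instance, replace $f$ by $(1-\varepsilon)f+\varepsilon\frac{\mu+L}2h$, and each regularizer by its mollification at scale $\varepsilon$ plus $\varepsilon\|\cdot\|^2$. The new instance is regular, and its oracles converge locally uniformly as $\varepsilon\to0$. For $P_{\tau g}$ this holds because the regularizers converge locally uniformly and the subproblems are uniformly strongly convex. Hence each expression is nonzero at some state of some regular instance.

Choose one such pair for each expression, and take the direct sum, that is, the separable sums of the functions on the product space. This is a regular instance on which the scheme acts separately in each factor. Further factors can be appended to increase the dimension. ∎

A scheme is *reduced* if:

- **(R1)** no $u_i$ is identically equal to an expression in $X,u_1,\dots,u_{i-1}$;
- **(R2)** each $u_i$ has a nonzero coefficient in a later query or in $T$.

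Deleting offending calls one at a time reduces any scheme, without changing $T$ or the remaining queries.

Each call *probes* one function at one point. The calls $\nabla f(v)$ and $\nabla h(v)$ probe $f$ and $h$ at the query $v$. The calls $u=\nabla h^*(v)$ and $u=P_{\tau g}(v)$ probe $h$ and $g$ at the output $u$. A scheme is *separated* if no two calls probe the same function at identically the same point and, in the Euclidean class, no call probes $h$.

Every reduced scheme is separated. Indeed, if calls $i<j$ probe the same function at identically the same point, then $u_j\equiv u_i$ or $u_j\equiv v_i$, contrary to (R1). In the Euclidean class, a call probing $h$ has $u_i\equiv v_i$, again contrary to (R1).

### 2.2 Connecting PPA-$\mathcal B$ to a Cycle Identity

We first find a necessary condition that does not mention the kernel. For smooth, nondegenerate data, the Jacobian of a PPA-$\mathcal B$ step is a product of two positive definite matrices, so its spectrum is positive. The same mechanism makes a conservation law with a convex entropy hyperbolic (Friedrichs and Lax, 1971). The next lemma needs no smoothness of $r$ and no second derivative of $\ell$.

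**Lemma 2.** *If a $C^\infty$ map $T$ is a PPA-$\mathcal B$ step, then for every $x$ all eigenvalues of the Jacobian $T'(x)$ lie in $[0,\infty)$.*

*Proof.* Write $M=T'$ and $\Psi=(r+\ell)\circ T$, which is finite because $r$ is proper. The minimality of $T(x)$ gives
$$\Psi(x')-\Psi(x)\ge\langle\nabla\ell(x),T(x')-T(x)\rangle.\tag{1}$$
Exchanging $x$ and $x'$ bounds the same difference from above. Thus $\Psi$ is $C^1$ with $\nabla\Psi=M^\top\nabla\ell$. In the sense of distributions,
$$\nabla^2\Psi=M^\top\nabla^2\ell+\sum_i\partial_i\ell\ \nabla^2T_i .$$
Add (1) for $x'=x\pm\varepsilon e$, divide by $\varepsilon^2$ and let $\varepsilon\to0$. This yields $\partial_e^2\Psi\ge\sum_i\partial_i\ell\,\partial_e^2T_i$ for every vector $e$. Therefore $M^\top\nabla^2\ell$ is symmetric and positive semidefinite.

The distributional Hessian of a convex function is a positive semidefinite matrix of Radon measures (Evans and Gariepy, 1992, Section 6.3). Write $\nabla^2\ell=K\nu$, with a scalar measure $\nu\geq 0$ and a matrix field $K\succeq0$. At $\nu$-almost every point,
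$$KM=M^\top K\succeq0 .$$
At such a point $\ker K$ is invariant under $M$. The operator induced by $M$ on $\mathbb C^N/\ker K$ is self-adjoint and nonnegative for the inner product defined by $K$. Hence every generalized eigenspace of $M$ whose eigenvalue is outside $[0,\infty)$ lies in $\ker K$.

Suppose that $M(x_0)$ has such an eigenvalue. Surround it by a closed disc that meets neither $[0,\infty)$ nor the other eigenvalues. The spectral projector $\Pi(x)$ of $M(x)$ for this disc is smooth near $x_0$. Choose $e\in\mathbb C^N$ so that the vector field $\xi=\operatorname{Re}(\Pi e)$ is nonzero at $x_0$. Since $K$ is real, $K\xi=0$ holds $\nu$-almost everywhere near $x_0$.

The continuous map $\nabla\ell$ thus has zero distributional derivative along $\xi$. In coordinates that straighten $\xi$, it is independent of one coordinate. So $\nabla\ell$ is constant on a nontrivial curve, which contradicts strict convexity. ∎

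We now compute the Jacobian of a scheme. For a tuple $H=(H_1,\dots,H_s)$ of $n\times n$ matrices, let $\mathbf H$ be the block diagonal matrix with these blocks, and put
$$\mathcal M(H)=U+B\mathbf H(I-A\mathbf H)^{-1}C,\qquad G(z)=A+C(zI-U)^{-1}B .$$
In $\mathcal M(H)$ the coefficient matrices act blockwise, whereas $G(z)$ is an $s\times s$ matrix of rational functions. On a regular instance, the chain rule gives $T'(X)=\mathcal M(H)$ with $H_i=\mathcal O_i'(v_i)$.

The matrix $A\mathbf H$ is nilpotent, so $\mathcal M$ is polynomial in $H$ and $\det(I-A\mathbf H)=1$. The two Schur complements of $\begin{pmatrix}zI-U&-B\mathbf H\\-C&I-A\mathbf H\end{pmatrix}$ give
$$\det\big(zI-\mathcal M(H)\big)=\det(zI_d-U)^n\,\det\big(I-(G(z)\otimes I_n)\mathbf H\big).\tag{2}$$

A regular instance and a state form a *generic pair* if calls that probe the same function do so at different points. By Lemma 1, a separated scheme has generic pairs of arbitrarily large dimension. At such a pair the matrices $H_i$ can be varied independently.

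**Lemma 3.** *Consider a generic pair of a separated scheme, with oracle Jacobians $H$. A tuple $\tilde H$ of real symmetric matrices is the tuple of oracle Jacobians of a regular instance, at the same state, in each of the following cases:*

*(a) $\tilde H$ is sufficiently close to $H$;*

*(b) the class is Euclidean, all calls are to $\nabla f$, and $\mu I\prec\tilde H_i\prec LI$ for all $i$.*

*Proof.* Let $\vartheta:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For a point $p$, a symmetric matrix $E$, a radius $R>0$ and $0<\delta\le1$, set
$$\eta(x)=\tfrac12\langle E(x-p),x-p\rangle\ \vartheta\Big(\delta\log\frac R{\|x-p\|}\Big).$$
This function is smooth and supported in the closed ball of radius $R$ about $p$. It satisfies $\nabla\eta(p)=0$ and $\nabla^2\eta(p)=E$. Moreover, $\nabla^2\eta=\vartheta E+O(\delta\|E\|)$, uniformly in $x$ and $R$.

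Take $R$ smaller than half the distance between any two distinct probed points. For each call, add such an $\eta$ to the probed function at the probed point. No gradient at a probed point changes. As long as the instance stays regular, no query or output changes either.

The Jacobian of a call is $\nabla^2f(p)$, $\nabla^2h(p)^{\pm1}$ or $(\nabla^2h(p)+\tau\nabla^2g(p))^{-1}$. We can prescribe all of them by choosing the matrices $E$ first for $h$, and then for $f$ and the regularizers.

In case (a) the perturbations are small in $C^2$ and have a fixed compact support, so regularity is preserved. In case (b), take $R$ and $\delta$ small. On the $i$-th ball the new Hessian of $f$ is then arbitrarily close to the segment from $H_i$ to $\tilde H_i$, so it lies strictly between $\mu I$ and $LI$. ∎

**Proposition 1 (Cycle identity).** *Let a separated scheme be proximal. For all distinct indices $i_1,\dots,i_k$, with $i_{k+1}=i_1$,*
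$$\prod_{j=1}^kG_{i_ji_{j+1}}(z)=\prod_{j=1}^kG_{i_{j+1}i_j}(z).\tag{3}$$

*Proof.* Take a generic pair of dimension $n\ge s$, with Jacobians $H$. Its direct sum with itself is a generic pair with Jacobians $H_i\oplus H_i$.

Let $Z_i=S_i+\mathrm iK_i$ be complex Hermitian matrices close to $H_i$. Their real forms $\begin{pmatrix}S_i&-K_i\\K_i&S_i\end{pmatrix}$ are symmetric and close to $H_i\oplus H_i$. By Lemma 3(a), the real form of $\mathcal M(Z)$ is the Jacobian of $T$ on a regular instance. Its spectrum contains that of $\mathcal M(Z)$, which is therefore real by Lemma 2.

Fix a real $z$ that is not an eigenvalue of $U$. By (2), the number
$$\Delta(Z):=\det\big(I-(G(z)\otimes I_n)\mathbf Z\big)$$
is real. Since $G(z)$ is real and $\overline{Z_i}=Z_i^\top$, we obtain
$$\Delta(Z_1,\dots,Z_s)=\Delta(Z_1^\top,\dots,Z_s^\top).$$
Both sides are complex polynomials in the entries. They agree on an open set of Hermitian tuples, and the Hermitian matrices are a real form of $\mathbb C^{n\times n}$. Hence they agree on all complex tuples.

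Let $e_1,\dots,e_k$ be coordinate vectors, with $e_{k+1}:=e_1$. Take $Z_{i_j}=e_je_{j+1}^\top$ and all other $Z_i=0$. By the identity $\det(I-VW)=\det(I-WV)$, we have $\Delta(Z)=\det(I_k-Q)$, where $Q$ is the weighted cyclic permutation matrix with $Q_{j,j+1}=G_{i_ji_{j+1}}$. So $\Delta(Z)$ is $1$ minus the left side of (3). The transposed tuple gives $1$ minus the right side. ∎

Identity (3) has the form of Kolmogorov's criterion for the reversibility of a Markov chain (Kelly, 1979).

### 2.3 Schemes without Memory

Let $d=1$, and write $U=b_0$, $B=(b_1,\dots,b_s)$ and $C=(c_1,\dots,c_s)^\top$. With $t=1/(z-b_0)$ we have
$$G_{ij}=a_{ij}+t\,c_ib_j,$$
so (3) is a polynomial identity in $t$. A *chain* of length $k$ is a sequence $i_1<\dots<i_k$ with $c_{i_1}a_{i_2i_1}\cdots a_{i_ki_{k-1}}b_{i_k}\ne0$.

**Corollary 1.** *A separated proximal scheme with $d=1$ has no chain of length three or more.*

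*Proof.* Along a chain of length $k\geq 2$, the right side of (3) vanishes at $t=0$ to order exactly one. The left side is divisible by $t^{k-1}$. ∎

For the two theorems of this subsection we exclude calls that are always made at the origin.

**Assumption 2.** The scheme has $d=1$, and no query is identically zero.

A *layer* is a map $\Lambda(x)=\alpha x+\sum_iw_i\mathcal O_i(c_ix)$ with fixed real coefficients and $c_i\ne0$. The sum may be empty. The calls in a layer can be made in parallel, and every layer is a gradient field.

**Theorem 1.** *Under Assumptions 1 and 2, for every proximal scheme there are $\theta\in\mathbb R$ and layers $\Lambda_1,\Lambda_2$ such that, identically,*
$$T(x)=\theta x+\Lambda_2(\Lambda_1(x)).$$

*Proof.* Reduce the scheme. By Assumption 2, a call with $c_i=0$ uses an earlier output. By (R2), the output of a call with $b_i=0$ is used by a later call. Thus a nonzero product $a_{kj}a_{ji}$ extends in both directions to a chain of length at least three. Corollary 1 gives
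$$a_{kj}a_{ji}=0\qquad\text{for all }i,j,k.\tag{4}$$

If $A=0$, then $T$ is itself a layer and we take $\Lambda_1(x)=x$. Otherwise let $\mathcal I$ index the nonzero columns of $A$, and $\mathcal J$ the nonzero rows. These sets are disjoint by (4). Moreover, $c_i\ne0$ for $i\notin\mathcal J$ and $b_j\ne0$ for $j\notin\mathcal I$.

Take $i\in\mathcal I$, $j\in\mathcal J$ and a third index $k$. For the cycle $(j,i,k)$, identity (3) reads
$$(a_{ji}+tc_jb_i)(tc_ib_k)(tc_kb_j)=(tc_ib_j)(a_{ki}+tc_kb_i)(a_{jk}+tc_jb_k).$$
Compare the coefficients of $t^2$ and divide by $c_ib_j$:
$$a_{ji}b_kc_k=a_{ki}c_jb_k+a_{jk}c_kb_i.$$
If $k\notin\mathcal I\cup\mathcal J$, this forces $A=0$. Hence every index lies in $\mathcal I\cup\mathcal J$, and
$$a_{ji}c_k=a_{ki}c_j\quad(k\in\mathcal J),\qquad a_{ji}b_k=a_{jk}b_i\quad(k\in\mathcal I).\tag{5}$$

Next take distinct $i,i'\in\mathcal I$ and distinct $j,j'\in\mathcal J$. The coefficient of $t^2$ in (3) for the cycle $(j,i,j',i')$, divided by $c_ic_{i'}b_jb_{j'}$, gives $a_{ji}a_{j'i'}=a_{j'i}a_{ji'}$. So $A$ has rank one, and $a_{ji}=p_jw_i$ on $\mathcal J\times\mathcal I$ with all $p_j,w_i$ nonzero. By (5) there are $\alpha,\beta$ with $c_j=\alpha p_j$ on $\mathcal J$ and $b_i=\beta w_i$ on $\mathcal I$.

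Put $y=\Lambda_1(x):=\alpha x+\sum_{i\in\mathcal I}w_i\mathcal O_i(c_ix)$. Then $v_j=p_jy$ for $j\in\mathcal J$, and
$$T(x)=(b_0-\alpha\beta)x+\beta y+\sum_{j\in\mathcal J}b_j\mathcal O_j(p_jy).\qquad∎$$

Conversely, the two-layer form is sufficient under two convexity conditions. In the examples of Section 4 these are bounds on the step sizes.

**Lemma 4.** *Let $\omega,\varphi:\mathbb R^N\to\mathbb R$ be $C^1$. Suppose that $\omega$ is strongly convex and $\zeta:=\theta\omega^*+\varphi$ is convex. Then $T(x)=\theta x+\nabla\varphi(\nabla\omega(x))$ is a PPA-$\mathcal B$ step for $r=\zeta^*-\omega$, with kernel $\omega$.*

*Proof.* Since $\nabla\omega^*(\nabla\omega(x))=x$, we have $T(x)=\nabla\zeta(\nabla\omega(x))$. So $T(x)$ minimizes $\zeta^*(w)-\langle\nabla\omega(x),w\rangle$, which differs from $r(w)+D_\omega(w,x)$ by a constant. ∎

The objective in Lemma 4 is in general a surrogate for $F$. If we require it to be $F$, only one method remains.

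**Theorem 2.** *Let $m\ge1$, and let Assumptions 1 and 2 hold. The map $T$ is a PPA-$\mathcal B$ step for $F$ on every instance if and only if $m=1$ and, identically,*
$$T(x)=P_{\gamma g}\big(\nabla h(x)-\gamma\nabla f(x)\big)\qquad\text{for some }0<\gamma<1/L.$$

*Proof.* Sufficiency is the theorem of Zhou et al. (2015). The kernel $\ell=h/\gamma-f$ is strongly convex, and $F+D_\ell(\cdot,x)$ differs from the PGA-$\mathcal B$ subproblem by a constant. For necessity, reduce the scheme.

*Step 1: for each regularizer $g$, the point $T(x)$ is identically the output of a call probing $g$.* Suppose not. By Lemma 1 there are a regular instance and a point $x$ such that $p=T(x)$ differs from every point at which $g$ is probed. On this instance $\nabla(F+\ell)\circ T=\nabla\ell$, so $T$ is injective. By invariance of domain, $T$ has a continuous inverse near $p$.

We now give $g$ a kink at $p$, where the scheme cannot see it. Let
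$$\tilde g(w)=\max\big\{g(w),\ g(p)+\langle\nabla g(p),w-p\rangle+\varepsilon+\varepsilon\|w-p\|\big\}.$$
Since $g$ is strongly convex, $\tilde g=g$ outside a ball about $p$ whose radius tends to zero with $\varepsilon$. For small $\varepsilon$ and all states near $x$, replacing $g$ by $\tilde g$ therefore changes no query or output.

Let $\tilde F$ and $\tilde\ell$ be the objective and kernel of the new instance. For $w\ne p$ near $p$, optimality gives
$$\nabla\tilde F(w)=\nabla\tilde\ell(T^{-1}(w))-\nabla\tilde\ell(w).$$
The right side has a limit as $w\to p$. The left side is a continuous function plus $\varepsilon(w-p)/\|w-p\|$, so it has none. This proves the claim.

If $m\ge2$, Step 1 yields two different calls with identical outputs, contrary to (R1). So $m=1$. By Step 1 and (4), $T=P_{\gamma g}\circ\Lambda$ for some $\gamma>0$ and some layer $\Lambda$.

*Step 2: $\Lambda=\nabla h-\gamma\nabla f$.* Write $\Lambda=\Lambda_0+\Lambda_g$, where
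$$\Lambda_g(x)=\sum_iw_i\big(P_{\tau_ig}(c_ix)-x\big)$$
collects the calls probing $g$. Then $\Lambda_0$ does not depend on $g$, and $\Lambda_g$ does not depend on $f$.

If $g$ is differentiable and $\nabla F(x)=0$, then $x$ is the unique minimizer of $F+D_\ell(\cdot,x)$. Hence $T(x)=x$, that is,
$$\Lambda_0(x)+\Lambda_g(x)=\nabla h(x)+\gamma\nabla g(x)=\nabla h(x)-\gamma\nabla f(x).\tag{6}$$
Given $h$, $f$ and $x$, apply (6) with $g=\frac\kappa2\|\cdot-x\|^2-\langle\nabla f(x),\cdot\rangle$. Monotonicity of $\nabla h$ gives
$$\|P_{\tau g}(v)-x\|\le\frac{\|v+\tau\nabla f(x)-\nabla h(x)\|}{\tau\kappa},$$
so $\Lambda_g(x)\to0$ as $\kappa\to\infty$. Thus $\Lambda_0=\nabla h-\gamma\nabla f$ identically.

Now take any regular instance and any $x$, and replace $f$ by $f-\langle\nabla F(x),\cdot\rangle$. This leaves $\Lambda_g$ unchanged and makes (6) applicable, so $\Lambda_g(x)=0$. By Lemma 1, $\Lambda_g$ vanishes identically.

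*Step 3: $\gamma<1/L$.* Take $n=1$, $h=x^2/2$, $f=Lx^2/2$ and $g=0$. Then $T(x)=(1-\gamma L)x$. In the relation $(F+\ell)'\circ T=\ell'$ both derivatives are strictly increasing. Hence so is $T$. ∎

Theorem 2 assumes nothing about how the kernel is built from the problem. In contrast to the uniqueness theorem of Ryu (2020), it also allows each oracle to be called any number of times.

## 3 PPA-$\mathcal B$ with Memory

Momentum methods store several vectors, so they could be proximal on an enlarged state space. We now allow any $d$ and $s$, and work in the Euclidean class with $m=0$, where all calls are to $\nabla f$. Every proximal scheme of Section 2 specializes to a proximal scheme of this kind when $h=\frac12\|\cdot\|^2$ and the regularizers are zero.

On $f(x)=\frac\lambda2\|x-x^*\|^2$ the map $T$ is affine. Its linear part is the $d\times d$ matrix $\mathcal M(\lambda,\dots,\lambda)$, acting blockwise. Let $\rho(\lambda)$ be the spectral radius of this matrix, which is the asymptotic convergence factor from the worst initial state.

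**Assumption 3.** The number $1$ is an eigenvalue of $U$.

This is the usual consistency condition. It holds if, for some $f$ with a nonzero minimizer, there is a fixed state at which all queries equal that minimizer. Indeed, the outputs then vanish and $X=UX\ne0$. The polynomial $\mathcal M(\lambda,\dots,\lambda)$ is determined by $T$, and $U$ is its value at $0$. Thus reduction changes neither $\rho$ nor $U$.

With memory, an iteration may contain long sequences of dependent calls. The cycle identity nevertheless splits the calls into two groups, each of which enters the characteristic polynomial like a single layer.

**Lemma 5.** *The calls of a separated proximal scheme can be partitioned into sets $\mathcal I,\mathcal J$ with the following property. Take scalars $H_i=\lambda$ on $\mathcal I$ and $H_i=\lambda'$ on $\mathcal J$, and put $\chi(z,\lambda,\lambda')=\det(zI-\mathcal M(H))$. Then the coefficient of $z^{d-k}$ in $\chi$ has degree at most $k$ in each of $\lambda$ and $\lambda'$.*

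*Proof.* Let $\delta_{ij}\ge0$ be the order of vanishing of $G_{ij}$ at $z=\infty$. Join $i$ and $j$ by an edge if $G_{ij}G_{ji}\not\equiv0$, allowing loops. Since $G(\infty)=A$ is strictly triangular, $\sigma_{ij}:=\delta_{ij}+\delta_{ji}\ge1$ on every edge.

By (3), the integers $\delta_{ij}-\delta_{ji}$ sum to zero around every cycle of this graph. So there are integers $p_i$ with $\delta_{ij}-\delta_{ji}=p_i-p_j$ on every edge. Let $\mathcal I$ contain the indices with $p_i$ even, and $\mathcal J$ the others. On an edge within one part, $\sigma_{ij}$ is even and hence at least $2$. Therefore every edge satisfies
$$\sigma_{ij}\ge\mathbf 1_{\mathcal I}(i)+\mathbf 1_{\mathcal I}(j).$$

Let $\Gamma$ be a cycle of distinct indices, and let $\pi_\Gamma(z)$ be the product of the entries of $G$ along it. If $\pi_\Gamma\not\equiv0$, then (3) shows that $\Gamma$ lies in the graph. It also shows that $\pi_\Gamma$ vanishes at infinity to order $\frac12\sum_\Gamma\sigma_{ij}\ge|\Gamma\cap\mathcal I|$.

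The determinant $\det(I-G(z)\mathbf H)$ is a signed sum, over families of disjoint cycles, of the products $\prod_\Gamma\big(\pi_\Gamma(z)\prod_{i\in\Gamma}H_i\big)$. Its coefficient of $\lambda^j$ is thus $O(|z|^{-j})$. By (2), the coefficient of $\lambda^j$ in $\chi$ has degree at most $d-j$ in $z$. The same argument applies to $\mathcal J$ and $\lambda'$. ∎

Such degree bounds limit how fast real roots can move.

**Lemma 6.** *Let $e\in\{1,2\}$ and $t_0<\dots<t_e$. Let $\chi(z,t)$ be a real polynomial, monic of degree $d$ in $z$, whose coefficient of $z^{d-k}$ has degree at most $ek$ in $t$. Suppose that all roots of $\chi(\cdot,t)$ are real for $t\in[t_0,t_e]$. Suppose also that $\chi(z_*,t_*)=0$ for real $z_*$ and $t_*$ with $t_*\notin[t_0,t_e]$.*

*Then no real polynomial $q$ of degree at most $e$ with $q(t_*)=z_*$ lies alternately strictly above and strictly below all the roots at $t_0,\dots,t_e$.*

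*Proof.* Give $z$ weight $e$ and $t$ weight $1$, so that $\chi$ has weighted degree $ed$. Factor $\chi$ into real irreducible polynomials, monic in $z$. Weighted degrees add, and a factor of degree $d'$ in $z$ has weighted degree at least $ed'$. Hence equality holds for every factor. Passing to a factor that vanishes at $(z_*,t_*)$, we may assume that $\chi$ is irreducible.

Its discriminant is then a nonzero polynomial in $t$. So there are only finitely many points $(z,t)$ with $t\in[t_0,t_e]$ at which $z$ is a multiple root. Suppose that $q$ exists. After adding a small multiple of $t-t_*$, we may assume that its graph avoids these points.

Each of the $d$ ordered roots is continuous in $t$ and meets $q$ in each interval $(t_{j-1},t_j)$. Different roots meet $q$ at different values of $t$. Together with $t_*$, this gives $ed+1$ zeros of the polynomial $\chi(q(t),t)$, whose degree is at most $ed$. But this polynomial is nonzero at $t_0$, a contradiction. ∎

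**Theorem 3.** *Let a proximal scheme, with any number of stored vectors and calls, satisfy Assumption 3.*

*(a) If $\mu=0$, then*
$$\rho(\lambda)\ge\Big(1-\frac\lambda L\Big)^2\qquad\text{for every }\lambda\in[0,L].$$
*The right side is the infimum of $\rho(\lambda)$ over all such schemes.*

*(b) If $\mu>0$, then*
$$\max\{\rho(\mu),\rho(L)\}\ge\Big(\frac{L-\mu}{L+\mu}\Big)^2 .$$

*Proof.* Reduce the scheme and take $\chi$ from Lemma 5. By Lemmas 2 and 3(b), all roots of $\chi(\cdot,\lambda,\lambda')$ lie in $[0,\infty)$ when $\lambda,\lambda'\in(\mu,L)$. By continuity this holds on $[\mu,L]^2$. Let $\varrho(\lambda,\lambda')$ be the largest root, so that $\rho(\lambda)=\varrho(\lambda,\lambda)$. Assumption 3 says that $\chi(1,0,0)=0$.

(a) The cases $\lambda=0$ and $\lambda=L$ are immediate. For $0<\lambda<L$ and $\lambda'\in[0,L]$, we claim that
$$\varrho(\lambda,\lambda')\ge(1-\lambda/L)\,\varrho(0,\lambda').$$
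Otherwise, for small $\varepsilon>0$, the line $q(t)=(1-t/L)\varrho(0,\lambda')-\varepsilon t$ lies above all roots of $\chi(\cdot,t,\lambda')$ at $t=\lambda$ and below them at $t=L$. It passes through a root at $t_*=0$. This contradicts Lemma 6 with $e=1$.

The same inequality holds in the second variable. Hence
$$\varrho(\lambda,\lambda)\ge(1-\lambda/L)\,\varrho(0,\lambda)\ge(1-\lambda/L)^2\varrho(0,0)\ge(1-\lambda/L)^2 .$$

For sharpness, let $0<\gamma<1/L$ and $\omega=\frac12\|\cdot\|^2-\gamma f$. Two gradient steps form the map $\nabla\omega\circ\nabla\omega$, which is proximal by Lemma 4. It has $\rho(\lambda)=(1-\gamma\lambda)^2$. Let $\gamma\to1/L$.

(b) The polynomial $\chi(z,t,t)$ satisfies the degree condition of Lemma 6 with $e=2$. If the claim fails, then for small $\varepsilon>0$ the parabola
$$q(t)=\Big(1-\frac{2t}{L+\mu}\Big)^2-\varepsilon t$$
lies above all roots at $t=\mu$ and $t=L$, and below them at $t=(L+\mu)/2$. Since $q(0)=1$, this contradicts Lemma 6. ∎

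Characteristic polynomials were used for lower bounds on stationary methods by Arjevani et al. (2016). The bounds of Theorem 3 depend on neither $d$ nor $s$, and they fail without the proximal hypothesis. Indeed, $s$ gradient steps achieve $(1-\lambda/L)^s$, and the method of Polyak (1964) achieves $(\sqrt L-\sqrt\mu)/(\sqrt L+\sqrt\mu)$ on quadratics with one call. The bound in (b) is at least $1-4\mu/L$, so proximal schemes cannot have accelerated rates.

## 4 Examples

**Example 1 (Relaxed and averaged PGA-$\mathcal B$).** For $\theta,w_j\ge0$ and $0<\gamma<1/L$, consider
$$T(x)=\theta x+\sum_{j=1}^mw_jP_{\tau_jg_j}\big(\nabla h(x)-\gamma\nabla f(x)\big).$$
This scheme is proximal by Lemma 4, with $\omega=h-\gamma f$ and $\varphi=\sum_jw_j(h+\tau_jg_j)^*$. The Euclidean case with $\theta=0$ contains the proximal average method of Yu (2013). By Theorem 2, a surrogate objective is unavoidable unless the scheme is PGA-$\mathcal B$ itself.

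**Example 2 (Two-stage gradient methods).** In the Euclidean class, let
$$y=x-a\nabla f(x),\qquad T(x)=x-b\nabla f(x)-c\nabla f(y),$$
with $0<a<1/L$, $0\le b\le a$ and $0\le c\le1/L$. This includes the extragradient method ($b=0$) and Heun's method ($b=c=a/2$). Take
$$\theta=1-\tfrac ba,\qquad\omega=\tfrac12\|\cdot\|^2-af,\qquad\varphi=\tfrac b{2a}\|\cdot\|^2-cf .$$
Since $\nabla^2\omega^*\succeq I$, the Hessian of $\theta\omega^*+\varphi$ is at least $I-c\nabla^2f\succeq0$. So these methods are proximal by Lemma 4.

**Example 3 (Methods that are not proximal).** Each of the following is a separated scheme with a chain of length three:

- three gradient steps;
- the forward-backward-forward method of Tseng (2000), with the chain $\nabla f,\ P_{\gamma g},\ \nabla f$;
- the splitting of Davis and Yin (2017), with the chain $P_{\gamma g_1},\ \nabla f,\ P_{\gamma g_2}$.

By Corollary 1, none is proximal for any positive step size. In the Bregman class, the mirror-prox method of Nemirovski (2004) has the chain $\nabla f,\nabla h^*,\nabla f,\nabla h^*$. It is therefore not proximal, although its Euclidean version is proximal for step sizes below $1/L$.

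**Example 4 (Heavy ball).** Let the momentum be $\theta^2$ with $0<\theta<1$, so that
$$T(x,w)=\big((1+\theta^2)x-\theta^2w-\gamma\nabla f(x),\ x\big).$$
Put $\omega_0=\frac{(1-\theta)^2}2\|\cdot\|^2-\gamma f$ and
$$\omega(x,w)=\omega_0(x)+\tfrac\theta2\|x-\theta w\|^2,\qquad\varphi(p,q)=\tfrac12\|p\|^2-\tfrac1{2\theta^2}\|q\|^2 .$$
Differentiation shows that $T(X)=\theta X+\nabla\varphi(\nabla\omega(X))$. If $0<\gamma L<(1-\theta)^2$, then $\omega$ is strongly convex and $\omega^*(p,q)=\omega_0^*(p+q/\theta)+\|q\|^2/(2\theta^3)$. Hence
$$(\theta\omega^*+\varphi)(p,q)=\theta\,\omega_0^*(p+q/\theta)+\tfrac12\|p\|^2$$
is convex, and the method is proximal by Lemma 4.

If $\gamma L>(1-\theta)^2$, take $f=Lx^2/2$. The Jacobian has determinant $\theta^2$ and trace less than $2\theta$, so its eigenvalues cannot both lie in $[0,\infty)$. By Lemma 2 the method is not proximal. Thus the heavy ball method stops being PPA-$\mathcal B$ at critical damping.

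## 5 Conclusion

The identity of Zhou, Liang and Shen characterizes PGA-$\mathcal B$: no other scheme satisfying Assumption 2 is PPA-$\mathcal B$ for the composite objective. Surrogate objectives admit two-layer methods and some methods with memory. In the sense of Theorem 3, none of them does better per iteration than two gradient steps.

These results concern fixed coefficients, and they require the proximal property in every dimension. They do not cover line search or methods designed for one particular non-Euclidean $h$. We also leave open the case $m=0$ of Theorem 2, the exact parameter ranges in Theorem 1, and the best constant in Theorem 3(b).
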